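\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{{\bf (C)}}
\newcommand{\DD}{{\bf (D)}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill $\Box$\par\medskip}

\begin{document}
\title{LOWER BOUNDS FOR GENERAL PRODUCTS OF HERMITIAN MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann and Schneider gave two series conditions on the norms of a
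sequence of matrices which together force its general products to
converge to $0$. We consider sequences of nonsingular Hermitian
matrices all of whose tails are irreducible. For these, the
conditions are also necessary if the matrices are real of order at
most $3$ or complex of order at most $2$. In every larger order,
all general products may converge to $0$ although both conditions
fail for every matrix norm. The proof rests on a reverse
submultiplicative inequality. Any $N$ Hermitian matrices of order
$n$ can be arranged in $n$ products whose norms multiply to at
least $e^{-O(\max(1,N^{1-2/d}))}$ times the product of the $N$
norms, where $n\ge2$ is fixed and $d$ is the real dimension of
projective space. The order of the exponent is best possible. We
apply the results to the weak ergodicity of self--dual quantum
channels.
\end{abstract}

\section{Introduction}

The usual way to show that products of matrices converge to $0$ is
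to exhibit a norm in which the factors contract, and one would like
to know when this method loses nothing. If the factors are drawn
from a bounded set and may be repeated, the answer goes back to Rota
and Strang \cite{RoSt60}: long products tend uniformly to $0$
exactly when some matrix norm has supremum less than $1$ on the set.
See also \cite{BeWa92} and \cite{DaLa92}. Our subject is the
{\it general products} studied by Neumann and Schneider
\cite{NeSc97}, following Seneta \cite{Sene81}. In these the terms of
a sequence are multiplied in any order, but no term is used twice.

The main theorem of \cite{NeSc97} says that all general products
from $A_1,A_2,\ldots$ converge to $0$ if, for some matrix norm
$\mu$, the amounts by which the $\mu(A_k)$ exceed $1$ have a finite
sum (Condition \CC) and the amounts by which they fall short of $1$
have an infinite sum (Condition \DD). Its proof bounds the norm of a
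product by the product of the norms. For a prescribed order of the
factors that bound can be very poor. The question is how poor it can
be for {\it all} orders at once.

We answer this question for Hermitian matrices of order $n$. Put
$d=n-1$ in the real case and $d=2n-2$ in the complex case, and let
\begin{equation}\label{phi}
 \varphi(N)=\begin{cases}1,& d\le 2,\\ N^{1-2/d},& d\ge 3.\end{cases}
\end{equation}
Suppose that the $A_k$ are nonsingular and Hermitian, and that no
tail of the sequence has a nontrivial common invariant subspace. We
prove that
\[
 \max_{\pi\in S_N}\|A_{\pi(1)}\cdots A_{\pi(N)}\|\ \ge\
 \eta\, e^{-\Gamma\varphi(N)}\,\|A_1\|\cdots\|A_N\|
\]
in the spectral norm, where $\eta>0$ depends on the sequence and
$\Gamma$ only on $n$ and the field. The order of $\varphi$ cannot be
lowered. Consequently, for such sequences, \CC\ and \DD\ are
necessary as well as sufficient when $d\le2$, so that no weaker
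hypothesis can replace them. When $d\ge3$ neither is necessary,
whatever norm is chosen.

The closest earlier work known to us concerns two special cases. For
words in two positive semidefinite matrices, the best order was
studied by Drury \cite{Drur09} and by Alaifari, Cheng, Pierce and
Steinerberger \cite{ACPS19}. For orthogonal projections of rank one,
the norm of a product is the product of the cosines of consecutive
angles, and Recht and R\'e \cite[Section 3.3]{ReRe12} used slowly
turning projections to produce large products. Finding the best
order is then essentially a traveling salesman problem with squared
distances, and the rank one case of our bound follows from known
results on that problem. Newman \cite[Problem 57]{Newm82} showed
that the cost is bounded in a square, and Bollob\'as and Meir
\cite{BoMe92} treated $d$th powers of distances in a $d$--cube. From
this subject we borrow the greedy joining of paths, see
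\cite{BCD24}, the use of a space--filling curve, see \cite{PlBa89},
and the use of separated points as examples.

A general Hermitian factor, unlike a projection of rank one, does
not return a vector to a known direction, so errors can accumulate
along a product. For $d\ne2$ we overcome this by a short argument
with Jordan products. For $d=2$ that argument loses a power of $N$,
which is too much for the necessity of \DD, and most of our work
goes into removing this loss.

Section 2 contains notation and two lemmas on contractions. In
Section 3 we prove the lower bound for finite families, which needs
neither nonsingularity nor irreducibility. In Section 4 we deduce
the converse of the theorem of Neumann and Schneider and construct
the examples. In Section 5 we apply the results to quantum analogues
of inhomogeneous Markov chains.

\section{Words and Contractions}

Throughout, $\F$ is $\R$ or $\C$, and a real Hermitian matrix is a
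symmetric one. We write $\|\cdot\|$ for the Euclidean norm on $\F^n$
and for the spectral norm on $\F^{n,n}$. A {\it contraction} is a
matrix $W$ with $\|W\|\le1$.

For unit vectors $x,y$ let $\alpha(x,y)=\arccos|\ip xy|$. This is
the geodesic metric of the projective space $\PP$ of $\F^n$, a
compact manifold of real dimension $d$. For $n\ge2$, the invariant
probability measure of a ball of radius $r\le\pi/2$ lies between two
positive constant multiples of $r^d$. By the usual volume argument
there is a constant $K_0$, depending only on $n$ and $\F$, with the
following two properties. Among any $m\ge2$ unit vectors, two are at
distance at most $K_0m^{-1/d}$. For $0<r\le R$, a ball of radius $R$
can be covered by at most $K_0(R/r)^d$ sets of diameter less than
$r$.

\begin{defin}{\rm
Let matrices $A_k$ be given and let $X$ be a finite set of indices.
A {\it word on} $X$ is a product, in some order, in which each
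$A_k$, $k\in X$, occurs exactly once. The word on the empty set is
$I$. A {\it mean on} $X$ is a convex combination of words on $X$. A
{\it partial mean on} $X$ is a convex combination of words on
subsets of $X$.}
\end{defin}

If $S$ and $T$ are Hermitian means on disjoint sets, then their
Jordan product $S\circ T=(ST+TS)/2$ is a Hermitian mean on the
union. The parts of a partition are allowed to be empty.

We measure how far a contraction $W$ is from fixing a vector $x$ by
\[
 \ell_W(x)=\re\ip{(I-W)x}{x}\qquad\mbox{and}\qquad
 p_W(x)=\ell_W(x)^{1/2}.
\]
Note that $\ell_W(x)$ is an affine function of $W$.

\begin{lemma}\label{basic}
Let $V,W$ be contractions and let $x,y$ be unit vectors. Then:

{\rm (i)} $p_W$ is a seminorm,
$|p_W(x)-p_W(y)|\le\sqrt2\,\alpha(x,y)$, and
$\|Wx\|\ge1-\ell_W(x)$.

{\rm (ii)} Both $\|(I-W)x\|$ and $\|(I-W^*)x\|$ are at most
$\sqrt2\,p_W(x)$.

{\rm (iii)} $p_{VW}(x)\le p_V(x)+p_W(x)$, and more precisely
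\begin{equation}\label{cross}
 \ell_{VW}(x)=\ell_V(x)+\ell_W(x)-\re\ip{(I-W)x}{(I-V^*)x}.
\end{equation}
\end{lemma}

\bp
The function $\ell_W=\ell_{W^*}$ is the quadratic form of
$I-(W+W^*)/2$, whose eigenvalues lie in $[0,2]$. After multiplying
$y$ by a scalar of modulus $1$ we have $\|x-y\|\le\alpha(x,y)$. This
gives (i). Part (ii) follows from
$\|x-Wx\|^2\le2-2\re\ip{Wx}x$. Finally, \eqref{cross} follows from
$I-VW=(I-V)+(I-W)-(I-V)(I-W)$, and by (ii) its last term has modulus
at most $2p_V(x)p_W(x)$.
\ep

Part (iii) bounds the loss in a product by the square of a sum. If
each factor damps the directions orthogonal to the vector that it
nearly fixes, we obtain a sum of squares instead.

\begin{lemma}\label{track}
Let $T_1,\ldots,T_r$ be contractions and let $c_1,\ldots,c_{r+1}$ be
unit vectors. Suppose that, for $s=1,\ldots,r$,
\[
 p_{T_s}(c_s)\le\varepsilon_s,\qquad
 \alpha(c_s,c_{s+1})\le\varepsilon_s,\qquad
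 \|T_sy\|\le\tfrac34\|y\|\ \mbox{ for all }y\perp c_s .
\]
Then $\|T_r\cdots T_1\|\ge1-39\sum_s\varepsilon_s^2$.
\end{lemma}

\bp
We may assume that $\ip{c_s}{c_{s+1}}\ge0$ for all $s$, so that
$\|c_{s+1}-c_s\|\le\varepsilon_s$. By Lemma \ref{basic}(ii), both
$\|T_sc_s-c_{s+1}\|$ and $\|T_s^*c_{s+1}-c_s\|$ are at most
$3\varepsilon_s$, and
\begin{align*}
 \re\ip{T_sc_s}{c_{s+1}}
 &=\ip{c_s}{c_{s+1}}-\ell_{T_s}(c_s)
   -\re\ip{(I-T_s)c_s}{c_{s+1}-c_s}\\
 &\ge 1-(\tfrac12+1+\sqrt2)\varepsilon_s^2\ \ge\ 1-3\varepsilon_s^2 .
\end{align*}
Let $z_1=c_1$ and $z_{s+1}=T_sz_s$, and write $z_s=a_sc_s+y_s$ with
$y_s\perp c_s$. Then $|a_s|\le1$, $y_1=0$, and
\[
 \|y_{s+1}\|\le\|z_{s+1}-a_sc_{s+1}\|
 \le\tfrac34\|y_s\|+3\varepsilon_s .
\]
By Minkowski's inequality,
$(\sum\|y_s\|^2)^{1/2}\le12(\sum\varepsilon_s^2)^{1/2}$. Moreover
\[
 a_{s+1}=a_s\ip{T_sc_s}{c_{s+1}}+\ip{y_s}{T_s^*c_{s+1}-c_s},
\]
so that $|a_{s+1}|\ge|a_s|-3\varepsilon_s^2-3\varepsilon_s\|y_s\|$.
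Summing and using the Cauchy--Schwarz inequality, we get
$|a_{r+1}|\ge1-39\sum\varepsilon_s^2$.
\ep

\section{Lower Bounds for Finite Products}

We begin with the lemma on which the case $d=2$ depends. Consider a
family of Hermitian contractions whose fixed vectors are close
together. Either the whole family can be multiplied out with a loss
that does not depend on its size, or a part of it supplies the
damping required in Lemma \ref{track}.

\begin{lemma}\label{dich}
Let $d=2$, that is, let $\F^n$ be $\R^3$ or $\C^2$. There is a
constant $L$ with the following property. Let $c$ be a unit vector,
let $0\le\delta\le1/20$, and let $A_k$, $k\in X$, be finitely many
Hermitian contractions with unit fixed vectors $u_k$ satisfying
$\alpha(u_k,c)\le\delta$. Then at least one of the following holds:

{\rm (a)} Some word $W$ on $X$ satisfies $p_W(c)\le L\delta$.

{\rm (b)} Some partial mean $V$ on $X$ satisfies $p_V(c)\le L\delta$
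and $\|Vy\|\le\frac12\|y\|$ for all $y\perp c$.
\end{lemma}

\bp
If $\delta=0$, every word satisfies (a), so let $\delta>0$. Let
$m_0$ be a sufficiently large absolute constant and put $L=4m_0$.

We maintain a partition of $X$. Each part carries a Hermitian mean
$S$ on that part and a unit vector $x_S$, and we refer to a part by
its mean. These data will always satisfy
\begin{equation}\label{inv}
 \max_S\alpha(x_S,c)\le2\delta\qquad\mbox{and}\qquad
 \sum_S\ell_S(x_S)\le\delta^2 .
\end{equation}
We start from the singletons, with $S=A_k$ and $x_S=u_k$. For these
the maximum is at most $\delta$ and the sum is $0$.

As long as the number $m$ of parts exceeds $m_0$, we carry out the
following {\it round}, during which $m$ keeps its initial value. Put
\[
 q=m^{1/60},\qquad \sigma=\delta m^{-1/2}=\delta q^{-30}.
\]
By \eqref{inv}, at least $m/2$ of the means satisfy
$\ell_S(x_S)\le2\sigma^2$. Call such a mean {\it soft} if there is a
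unit vector $w_S\perp x_S$ with $\ell_S(w_S)\le q^{-6}$, and
{\it hard} otherwise. One of the following cases applies.

\medskip
{\it Case 1: at least $m/4$ means are hard.} We show that (b) holds,
and stop. Let $J=\lceil5q^6\rceil$. The Hermitian matrices form a
real space of dimension at most $6$, so the Hermitian contractions
can be covered by $O(J^6)$ sets of diameter at most $1/(4J)$. The
ball of radius $2\delta$ about $c$ can be covered by $O(J^2)$ sets
of diameter at most $\delta/J$. Since $J^9=O(q^{54})$, while
$m=q^{60}$ and $m_0$ is large, there are hard means
$S_1,\ldots,S_J$, on distinct parts, with
\[
 \|S_i-S_1\|\le\frac1{4J},\qquad
 \alpha(x_{S_i},x_{S_1})\le\frac\delta J\qquad(1\le i\le J).
\]
Put $M_i=(I+S_i)/2$ and $V=M_1\cdots M_J$. Expanding the product
shows that $V$ is a partial mean on $X$. Since
$p_{M_i}=p_{S_i}/\sqrt2$, Lemma \ref{basic} gives
\[
 p_V(c)\le p_V(x_{S_1})+2\sqrt2\,\delta
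 \le J(\sigma+\delta/J)+2\sqrt2\,\delta\le5\delta\le L\delta .
\]
The matrix $M_1$ is positive semidefinite. As $S_1$ is hard, the
Courant--Fischer theorem shows that the second largest eigenvalue of
$M_1$ is at most $1-q^{-6}/2$. Also $\|V-M_1^J\|\le1/8$. Hence the
second largest singular value of $V$ is at most
$e^{-5/2}+1/8<1/4$. If $y\perp c$ is a unit vector, Ky Fan's maximum
principle for $V^*V$ now gives $\|Vc\|^2+\|Vy\|^2\le1+1/16$. But
$\|Vc\|^2\ge(1-25\delta^2)^2\ge7/8$, and so $\|Vy\|^2\le3/16<1/4$.
This proves (b).

\medskip
{\it Case 2: at least $m/4$ means are soft.} We shall merge many of
them in pairs. Let $h=\sigma/q$, and attach to each soft $S$ the
unit vectors
\[
 z_{S,j}=\cos(jh)\,x_S+\sin(jh)\,w_S,\qquad
 j=0,1,\ldots,\lfloor q^3\rfloor .
\]
For fixed $S$ these are at mutual distances at least $h$. They lie
within $q^3h\le\delta/q$ of $x_S$, and since $p_S$ is a seminorm
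they satisfy $p_S(z_{S,j})\le p_S(x_S)+h$.

Cover the ball of radius $3\delta$ about $c$ by at most
$K_0(3\delta/h)^2=9K_0mq^2$ sets of diameter less than $h$. Suppose
that at least $m/8$ of the soft means have not yet been merged in
this round. Together they have more than $mq^3/8>45K_0mq^2$ attached
vectors. Hence one of the covering sets contains six of these
vectors, necessarily attached to six different means. Let $z$ be one
of the six vectors. For each of the six means, Lemma \ref{basic}(i)
gives $p_S(z)\le p_S(x_S)+3h$, and therefore
\begin{equation}\label{rise}
 \ell_S(z)\le\ell_S(x_S)+6\sqrt2\,\sigma h+9h^2
 \le\ell_S(x_S)+18\sigma^2/q .
\end{equation}
The six vectors $(I-S)z$ lie in a real Euclidean space of dimension
at most $4$, and in such a space at most five vectors can have
pairwise negative inner products. Thus two of the six means, say $S$
and $T$, satisfy $\re\ip{(I-S)z}{(I-T)z}\ge0$. Since they are
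Hermitian, \eqref{cross} yields
\begin{equation}\label{merge}
 \ell_{S\circ T}(z)\le\ell_S(z)+\ell_T(z).
\end{equation}
We unite their parts and give the union the mean $S\circ T$ and the
vector $z$. The new part is not used again in this round. We repeat
this step until fewer than $m/8$ soft means remain, which ends the
round.

\medskip
A round of the second kind leaves at most $15m/16$ parts. It raises
the maximum in \eqref{inv} by at most $\delta/q$. By \eqref{rise}
and \eqref{merge}, it raises the sum by at most
$18m\sigma^2/q=18\delta^2/q$. Over any succession of such rounds,
\[
 \sum\frac1q\ \le\ \frac{m_0^{-1/60}}{1-(15/16)^{1/60}}
 \ \le\ \frac1{18}
\]
because $m_0$ is large. Hence \eqref{inv} is indeed maintained.

If Case 1 never occurs, we end with at most $m_0$ parts. The product
$M$ of their means, in any order, is a mean on $X$. By \eqref{inv}
and Lemma \ref{basic},
$p_M(c)\le m_0(\delta+2\sqrt2\,\delta)\le L\delta$. Since
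$\ell_M(c)$ is an average of numbers $\ell_W(c)$, with $W$ a word on
$X$, (a) holds.
\ep

We can now prove our main inequality. The function $\varphi$ is
defined in \eqref{phi}.

\begin{theorem}\label{finite}
There is a constant $\Gamma\ge0$, depending only on $n$ and $\F$,
with the following property. For any Hermitian matrices
$A_1,\ldots,A_N\in\F^{n,n}$ there are a partition of
$\{1,\ldots,N\}$ into $n$ parts and words $W_1,\ldots,W_n$ on these
parts such that
\begin{equation}\label{main}
 \|W_1\|\cdots\|W_n\|\ \ge\
 e^{-\Gamma\varphi(N)}\,\|A_1\|\cdots\|A_N\| .
\end{equation}
\end{theorem}

\bp
We may assume that $n\ge2$ and that no $A_k$ is $0$. After dividing
$A_k$ by $\pm\|A_k\|$, we may assume that it is a contraction with a
unit fixed vector $u_k$.

It is enough to prove \eqref{main} with at most $K$ words in place
of $n$, where $K$ depends only on $n$ and $\F$. Indeed, given $n+1$
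words on disjoint sets, choose unit vectors with
$W_ix_i=\|W_i\|y_i$. The Gram matrix of the $y_i$ is singular, so it
is not strictly diagonally dominant, and $|\ip{y_i}{y_j}|\ge1/n$ for
some $i\ne j$. Then
\[
 \|W_j^*W_i\|\ge|\ip{W_ix_i}{W_jx_j}|\ge\|W_i\|\,\|W_j\|/n .
\]
Since $W_j^*$ is $W_j$ read backwards, $W_j^*W_i$ is a word on the
union of the two sets. Thus the number of words can be reduced to
$n$ at the cost of a factor of at most $n^K$.

\medskip
{\it The case $d\ne2$.} Let $S,T$ be Hermitian contractions with
unit fixed vectors $u,v$. By Lemma \ref{basic}(i),
\[
 \|S\circ T\|\ge\ip{(S\circ T)u}u=\ip{Tu}u\ge1-2\alpha(u,v)^2 .
\]
By scaling, among any $m\ge2$ nonzero Hermitian matrices there are
therefore two with
\[
 \|S\circ T\|\ge(1-2K_0^2m^{-2/d})\,\|S\|\,\|T\| .
\]
Choose an integer $K\ge1$ with $2K_0^2K^{-2/d}\le1/2$. Starting from
$A_1,\ldots,A_N$, replace such a pair by its Jordan product until at
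most $K$ matrices remain. These are means on the parts of a
partition. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, the product of their
norms is at least $\exp(-4K_0^2\sum_{m\le N}m^{-2/d})$, and the sum
is $O(\varphi(N))$ because $d\ne2$. By convexity, each mean can be
replaced by a word whose norm is at least as large.

\medskip
{\it The case $d=2$.} Spherical coordinates give a Lipschitz map of
a square onto $\PP$. We compose it with Hilbert's curve, which fills
the square and is H\"older continuous with exponent $1/2$, see
\cite{Saga94}. After rescaling the parameter, we obtain a surjection
$\gamma:[0,\Lambda]\to\PP$ with
$\alpha(\gamma(t),\gamma(t'))^2\le|t-t'|$. Choose $t_k$ such that
$\gamma(t_k)$ is the line through $u_k$.

Let $\theta=1/(400(L+2)^2)$, and divide $[0,\Lambda]$ into
$\lceil\Lambda/\theta\rceil$ disjoint intervals of length at most
$\theta$. We shall arrange the matrices belonging to any one
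interval in three words, each of norm at least $1/2$. This suffices,
with $K=3\lceil\Lambda/\theta\rceil$. So we may assume that
$t_1\le\cdots\le t_N\le t_1+\theta$.

For a run $X=\{i,\ldots,j\}$ of consecutive indices put $c_X=u_i$
and $\delta_X=(t_j-t_i)^{1/2}$. Then
$\alpha(u_k,c_X)\le\delta_X\le1/20$ for $k\in X$. Call $X$
{\it easy} if every subset of $X$ carries a word $W$ with
$p_W(c_X)\le L\delta_X$. Singletons are easy. Remove from
$\{1,\ldots,N\}$ the shortest initial run $X_1$ which is not easy,
then the shortest initial run $X_2$ of the remainder which is not
easy, and so on for as long as possible. What is left at the end is
empty or easy, so it carries a word of norm at least
$1-L^2\theta\ge1/2$. This is the first of the three words. It
remains to deal with the removed runs $X_1,\ldots,X_r$, if there are
any.

Let $X=\{i,\ldots,j\}$ be one of them. Then $\{i,\ldots,j-1\}$ is
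easy, and $p_{A_j}(c_X)\le\sqrt2\,\delta_X$. By Lemma
\ref{basic}(iii), every $Z\subseteq X$ carries a word $R_Z$ with
$p_{R_Z}(c_X)\le(L+2)\delta_X$. On the other hand $X$ is not easy,
so alternative (a) of Lemma \ref{dich}, with $c=c_X$ and
$\delta=\delta_X$, fails for some subset of $X$. Hence there is a
partial mean $V$ on $X$ as in alternative (b).

Write $V=\E\,U$, where $U$ is a random word on a random set
$Y\subseteq X$. According to an independent fair coin, let
$(U',U'')$ be either $(U,R_{X\setminus Y})$ or
$(R_{X\setminus Y},U)$. Then $U'$ and $U''$ are always words on
complementary subsets of $X$, and they have the same expectation
\[
 T=\tfrac12\left(V+\E\,R_{X\setminus Y}\right).
\]
This is a contraction which satisfies $p_T(c_X)\le(L+2)\delta_X$ and
$\|Ty\|\le\frac34\|y\|$ for all $y\perp c_X$.

Carry out this construction independently for $X_1,\ldots,X_r$,
obtaining $U_s'$, $U_s''$ and $T_s$. Let $i_s$ be the first index of
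$X_s$, and let $i_{r+1}$ be the last index of $X_r$. Lemma
\ref{track} applies with $c_s=u_{i_s}$ and
$\varepsilon_s=(L+2)(t_{i_{s+1}}-t_{i_s})^{1/2}$, and gives
\[
 \|T_r\cdots T_1\|\ge1-39(L+2)^2\theta\ge\tfrac34 .
\]
The products $W'=U_r'\cdots U_1'$ and $W''=U_r''\cdots U_1''$ are
words on complementary subsets of $X_1\cup\cdots\cup X_r$. By
independence, each has expectation $T_r\cdots T_1$. Hence
$\|W'\|+\|W''\|\ge3/2$ for some outcome. Both norms are at most $1$,
so both are then at least $1/2$. These are the other two words.
\ep

\begin{remark}{\rm
The number $n$ of words cannot be reduced, as the projections onto
the $n$ coordinate axes show. That the order of $\varphi$ cannot be
reduced is shown in Theorem \ref{examples}.}
\end{remark}

\section{Convergence of General Products}

We recall the definitions of \cite{NeSc97}. Let $B_1,B_2,\ldots$ be
a permutation of a sequence $A_1,A_2,\ldots$, let $p\ge0$, and for
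each $r$ let $C_{p,r}$ be a product of $B_{p+1},\ldots,B_{p+r}$ in
some order, which may change freely with $r$. One says that {\it all
general products converge to} $0$ if $C_{p,r}\to0$ as $r\to\infty$
for all such choices. For a matrix norm $\mu$, that is, a
submultiplicative norm on $\F^{n,n}$, the two conditions are
\[
 \mbox{\CC}\ \ \sum_{k}\max(\mu(A_k)-1,0)<\infty,\qquad
 \mbox{\DD}\ \ \sum_{k}\max(1-\mu(A_k),0)=\infty .
\]
By \cite[Theorem 3.2]{NeSc97}, if both hold for one norm $\mu$, then
all general products converge to $0$.

A converse requires some irreducibility. If the $A_k$ are
alternately ${\rm diag}(1,1/2)$ and ${\rm diag}(1/2,1)$, then all
general products converge to $0$, but $\mu(A_k)\ge1$ for every
matrix norm $\mu$.

\begin{defin}{\rm
The sequence $A_1,A_2,\ldots$ has {\it irreducible tails} if, for
each $p\ge0$, the only subspaces invariant under all $A_k$ with
$k>p$ are $\{0\}$ and $\F^n$.}
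\end{defin}

This property is preserved by permutations. It allows us to join the
$n$ words of Theorem \ref{finite} into one.

\begin{lemma}\label{connect}
Let $A_1,A_2,\ldots$ have irreducible tails and let $p\ge0$. There
are a finite set $F$ of indices greater than $p$ and a number
$\zeta>0$ such that, for any unit vectors $x,y$, some word $U$ on a
subset of $F$ satisfies $|\ip{Ux}y|\ge\zeta$.
\end{lemma}

\bp
Fix $x$, and let $H_r$ be the span of the vectors $Ux$, where $U$
runs over the words on subsets of $\{p+1,\ldots,p+r\}$. These spaces
increase, so $H_r=H_{r_0}$ for some $r_0$ and all $r\ge r_0$. For
$k>p+r_0$ we have $A_kH_{r_0}\subseteq H_{k-p}=H_{r_0}$. As
$x\in H_{r_0}$, it follows that $H_{r_0}=\F^n$. Thus the open sets
$\{(x,y):\ip{Ux}y\ne0\}$, where $U$ is a word on indices greater
than $p$, cover the compact set of pairs of unit vectors. Take a
finite subcover, and let $F$ consist of the indices that it uses.
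The maximum of $|\ip{Ux}y|$ over the subcover is continuous and
positive, so it has a positive minimum.
\ep

\begin{theorem}\label{one}
Let $A_1,A_2,\ldots$ be nonsingular Hermitian matrices in $\F^{n,n}$
with irreducible tails. There is an $\eta>0$, depending on the
sequence, such that for every $N$ some word $W$ on $\{1,\ldots,N\}$
satisfies
\[
 \|W\|\ \ge\ \eta\,e^{-\Gamma\varphi(N)}\,\|A_1\|\cdots\|A_N\| .
\]
\end{theorem}

\bp
We may assume that $n\ge2$ and that $\|A_k\|=1$ for all $k$. By
Lemma \ref{connect} choose disjoint sets $F_1,\ldots,F_{n-1}$, with
a common constant $\zeta$, and let $F$ be their union. Since all
words are nonzero, finitely many values of $N$ can be absorbed in
$\eta$. So let $N>\max F$, and let $W_1,\ldots,W_n$ be the words
given by Theorem \ref{finite} for the indices in
$\{1,\ldots,N\}\setminus F$.

Choose unit vectors $x,x',y,y'$ with $W_1x'=\|W_1\|x$ and
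$W_2^*y'=\|W_2\|y$. For a suitable word $U_1$ on a subset of $F_1$,
\[
 \|W_2U_1W_1\|\ge|\ip{U_1W_1x'}{W_2^*y'}|
 \ge\zeta\,\|W_1\|\,\|W_2\| .
\]
Attach $W_3,\ldots,W_n$ in the same way, using $F_2,\ldots,F_{n-1}$.
The resulting word has norm at least
$\zeta^{n-1}e^{-\Gamma\varphi(N)}$. Finally multiply it by those
$A_k$, $k\in F$, which have not been used. This divides its norm by
at most the constant $\prod_{k\in F}\|A_k^{-1}\|$.
\ep

For $d\le2$ the loss in Theorem \ref{one} does not depend on $N$,
and we obtain the converse announced in the introduction.

\begin{theorem}\label{converse}
Let $\F=\R$ and $n\le3$, or let $\F=\C$ and $n\le2$. Let
$A_1,A_2,\ldots$ be nonsingular Hermitian matrices in $\F^{n,n}$
with irreducible tails. Then the following are equivalent:

{\rm (i)} All general products converge to $0$.

{\rm (ii)} Conditions \CC\ and \DD\ hold for the spectral norm.

{\rm (iii)} Conditions \CC\ and \DD\ hold for some matrix norm.
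\end{theorem}

\bp
The implication (ii) $\Longrightarrow$ (iii) is trivial, and (iii)
$\Longrightarrow$ (i) is \cite[Theorem 3.2]{NeSc97}.

(i) $\Longrightarrow$ (ii): Apply Theorem \ref{one} to any
permutation $B_1,B_2,\ldots$ of the sequence. It gives general
products with
$\|C_{0,r}\|\ge\eta e^{-\Gamma}\|B_1\|\cdots\|B_r\|$ for all $r$.
Hence every rearrangement of $\sum\log\|A_k\|$ diverges to
$-\infty$. The positive terms of this series must have a finite sum,
since otherwise some rearrangement would have partial sums unbounded
above. The negative terms must have sum $-\infty$. These two
statements are equivalent to \CC\ and \DD, respectively.
\ep

If $H$ is invariant under $A$, the {\it partial norm} of $A$ on $H$
is the operator norm of the restriction $A_{|H}$. Without
irreducibility we obtain a converse of the partial norm criterion
\cite[Corollary 3.3]{NeSc97}, provided that finitely many terms may
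be discarded.

\begin{cor}
Let $\F$ and $n$ be as in Theorem \ref{converse}, and let
$A_1,A_2,\ldots$ be nonsingular Hermitian matrices in $\F^{n,n}$.
Then the following are equivalent:

{\rm (i)} All general products from some tail of the sequence
converge to $0$.

{\rm (ii)} The space $\F^n$ is an orthogonal sum of nonzero
subspaces, invariant under some tail, on each of which that tail
satisfies \CC\ and \DD\ for the Euclidean partial norm.
\end{cor}

\bp
If (ii) holds, apply \cite[Theorem 3.2]{NeSc97} on each subspace.
Suppose that (i) holds for one tail, and hence for all later tails.
Among the orthogonal decompositions into nonzero subspaces invariant
under some tail, choose one with the most summands. The orthogonal
complement of an invariant subspace of a Hermitian matrix is
invariant, so the restrictions to each summand have irreducible
tails. Now apply Theorem \ref{converse} on each summand.
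\ep

We turn to the examples. They show that the exponent in Theorems
\ref{finite} and \ref{one} has the right order, and that the
restriction on $n$ in Theorem \ref{converse} cannot be relaxed. For
a unit vector $u$ let $A(u)=(I+uu^*)/2$. This matrix is positive
definite and has norm $1$.

\begin{lemma}\label{pair}
For unit vectors $u,v$ we have
$\|A(u)A(v)\|\le\exp(-\alpha(u,v)^2/32)$.
\end{lemma}

\bp
Write $Q_u=I-uu^*$ and $\alpha=\alpha(u,v)$. The smallest eigenvalue
of $Q_u+Q_v$ is $1-\cos\alpha\ge\alpha^2/3$. Let $x$ be a unit
vector and let $y=A(v)x$. Then $\|y\|\ge1/2$ and
$\|Q_vy\|\le\|Q_vx\|$, so that
\[
 1-\|A(u)y\|^2=\tfrac34\left(\|Q_vx\|^2+\|Q_uy\|^2\right)
 \ge\tfrac34\ip{(Q_u+Q_v)y}y\ge\alpha^2/16 .
\]
The lemma follows.
\ep

\begin{theorem}\label{examples}
Let $\F=\R$ and $n\ge4$, or let $\F=\C$ and $n\ge3$. There is a
$\beta>0$ such that each of the following holds for some sequence of
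positive definite matrices in $\F^{n,n}$ with irreducible tails:

{\rm (a)} Every $A_k$ has norm $1$, and for all $N\ge n$ and all
words $W_1,\ldots,W_n$ on the parts of a partition of
$\{1,\ldots,N\}$,
\[
 \|W_1\|\cdots\|W_n\|\le\exp\left(-\beta(N-n)N^{-2/d}\right).
\]

{\rm (b)} All general products converge to $0$, but $A_k$ has the
eigenvalue $e^{\beta/k}$. In particular, both \CC\ and \DD\ fail for
every matrix norm.
\end{theorem}

\bp
Let $0<b\le1$ be small and put $\beta=b^2/128$. We choose unit
vectors $u_1,u_2,\ldots$ successively so that, for all $l<k$,
\begin{equation}\label{sep}
 \alpha(u_k,u_l)\ge b\,k^{-1/d}\ \mbox{ for (a)},\qquad
 \alpha(u_k,u_l)\ge b\,l^{-1/2}\ \mbox{ for (b)}.
\end{equation}
At each step the excluded balls have total measure $O(b^d)$ in the
first case and $O(b^d\sum_l l^{-d/2})$ in the second. Since $d\ge3$,
this is at most $1/2$ when $b$ is small. By avoiding a null set as
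well, we may arrange that no two of the $u_k$ are orthogonal and
that any $n$ of them are linearly independent.

If a subspace $H$ is invariant under $A(u_k)$, then $u_k\in H$ or
$u_k\perp H$. If $H$ is invariant for all $k>p$, the same
alternative must hold for all these $k$, and so $H$ is $\F^n$ or
$\{0\}$. Thus the sequence $A(u_k)$ has irreducible tails.

(a) Let $A_k=A(u_k)$. The $n$ words contain at least $(N-n)/2$
disjoint pairs of adjacent factors. By Lemma \ref{pair}, the product
of each pair has norm at most $\exp(-4\beta N^{-2/d})$.

(b) For $k\ne l$ we have
$\alpha(u_k,u_l)^2\ge\frac12b^2(1/k+1/l)$. Group the factors of a
word in the $A(u_k)$ on a set $X$ in adjacent pairs, leaving at most
one factor over. By Lemma \ref{pair}, the norm of the word is at
most
\begin{equation}\label{decay}
 \exp\Big(2\beta-2\beta\sum_{k\in X}1/k\Big).
\end{equation}
Let $A_k=e^{\beta/k}A(u_k)$. A word in the $A_k$ on $X$ has norm at
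most $\exp(2\beta-\beta\sum_{k\in X}1/k)$. Every tail of every
rearrangement of the harmonic series diverges, so all general
products converge to $0$. Finally, every matrix norm satisfies
$\mu(A_k)\ge e^{\beta/k}\ge1+\beta/k$.
\ep

\begin{remark}{\rm
Our proofs use the Hermitian hypothesis in an essential way. We do
not know whether (i) and (iii) of Theorem \ref{converse} remain
equivalent without it. We have not tried to optimize the dependence
of $\Gamma$ and $\beta$ on $n$.}
\end{remark}

\section{Applications to Quantum Channels}

In \cite[Section 4]{NeSc97} the sufficient condition is applied to
stochastic matrices, acting on the vectors with zero sum. We
consider the quantum analogue, in which the critical space $\R^3$
arises naturally.

A {\it channel} is a completely positive, trace preserving linear
map $\Phi$ on $\C^{m,m}$. It is {\it self--dual} if
$\tr(\Phi(X)Y)=\tr(X\Phi(Y))$ for all $X,Y$. Every channel leaves
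invariant the real space $H$ of Hermitian matrices of trace $0$,
which has dimension $m^2-1$. A self--dual channel acts on $H$ as a
symmetric operator for the inner product $\tr(XY)$. The
{\it coefficient of ergodicity} $\tau(\Phi)$ is the partial norm of
$\Phi$ on $H$ with respect to the trace norm. As for the $\ell_1$
coefficient of a stochastic matrix, $\tau(\Phi)\le1$. We say that
all general products from a sequence of channels are {\it weakly
ergodic} if they converge to $0$ on $H$.

\begin{theorem}
Let $\Phi_1,\Phi_2,\ldots$ be self--dual channels on $\C^{m,m}$
whose restrictions to $H$ are nonsingular and have irreducible
tails. If $m=2$, then all general products are weakly ergodic if and
only if
\[
 \sum_{k=1}^\infty(1-\tau(\Phi_k))=\infty .
\]
For every $m\ge3$ there is a sequence satisfying the same hypotheses
for which all general products are weakly ergodic, although
$\tau(\Phi_k)=1$ for all $k$.
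\end{theorem}

\bp
If $m=2$, then $H$ has dimension $3$, and on $H$ the trace norm is
$\sqrt2$ times the Euclidean norm. Hence $\tau(\Phi_k)$ is the
spectral norm of the restriction, \CC\ holds automatically, and
Theorem \ref{converse} applies.

Let $m\ge3$. Choose unit vectors $v_k\in\C^m$ satisfying the second
condition in \eqref{sep}. Put $P_k=v_kv_k^*$ and
\[
 \Phi_k(X)=\frac12\left(X+\tr(P_kX)\,P_k
 +\frac{\tr((I-P_k)X)}{m-1}\,(I-P_k)\right).
\]
This is a self--dual channel. Its restriction to $H$ is $A(u_k)$,
where $u_k$ is the unit vector $(P_k-I/m)/\sqrt{1-1/m}$ of $H$. Since
it fixes $u_k$, we have $\tau(\Phi_k)=1$. With
$\alpha=\alpha(v_k,v_l)$,
\[
 -\frac12\ \le\ \ip{u_k}{u_l}=1-\frac m{m-1}\sin^2\alpha
 \ \le\ \cos\alpha .
\]
Thus $\alpha(u_k,u_l)\ge\min(\pi/3,\alpha)\ge b\,l^{-1/2}$ for
$l<k$. So the bound \eqref{decay} holds on $H$, and all general
products are weakly ergodic.

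For each nonzero $Z\in H$, the unit vectors $v$ with $v^*Zv=0$ form
a null set. In choosing the $v_k$ we may therefore arrange that no
two of the $u_k$ are orthogonal and that any $m^2-1$ of them are
linearly independent. As in the proof of Theorem \ref{examples}, the
restrictions then have irreducible tails.
\ep

\end{document}
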